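\documentclass{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\esp}{\mathsf{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs{x}}\newcommand{\by}{\bs{y}}\newcommand{\bz}{\bs{z}}
\newcommand{\bu}{\bs{u}}\newcommand{\bv}{\bs{v}}\newcommand{\bd}{\bs{d}}
\newcommand{\bh}{\bs{h}}\newcommand{\bm}{\bs{m}}\newcommand{\bb}{\bs{b}}
\newcommand{\bA}{\bs{A}}\newcommand{\bB}{\bs{B}}\newcommand{\bC}{\bs{C}}
\newcommand{\bG}{\bs{G}}\newcommand{\bH}{\bs{H}}\newcommand{\bI}{\bs{I}}
\newcommand{\bM}{\bs{M}}\newcommand{\bzero}{\bs{0}}
\newcommand{\bth}{\bs{\theta}}\newcommand{\bPhi}{\bs{\Phi}}
\newcommand{\bSig}{\bs{\Sigma}}\newcommand{\bPi}{\bs{\Pi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\te}{\mathrm{test}}\newcommand{\re}{\mathrm{ref}}

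\begin{document}

\title{Online kernel change-point detection: exact stability limit and moment analysis without the independence assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
NOUGAT detects change-points online by tracking a kernel model of the density ratio between two sliding windows. Its published mean and mean-square analysis rests on an independence assumption that overlapping windows violate. This paper removes the assumption. For a bounded kernel, a fixed dictionary and long windows, we determine the exact step size at which the $p$-th moment of the detection statistic starts to diverge. It is given by a variational formula involving the Kullback--Leibler divergence, and it can be smaller than the classical eigenvalue limit by an arbitrarily large factor. Below this limit, and for any number of change-points, we expand the statistic to all orders in the window length $N$, with errors that are uniform in time and in the step size. We obtain mean and variance models with guaranteed accuracy, and a Gaussian approximation that remains valid even where the variance diverges. Under the null hypothesis, the new variance model has relative error $O(1/N)$. At a fixed step size, the earlier model is too small by a factor of order at least $N$.
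\end{abstract}

\maketitle

\section{Introduction}

A change-point is an instant at which the distribution of a stream of observations is altered. An online detector must report it quickly, with few false alarms and at a small cost per sample. When the distributions belong to a known family, \emph{parametric} methods such as CUSUM address this problem \cite{BN}. \emph{Non-parametric} methods dispense with such a family. Many of them compare kernel mean embeddings of recent and older data \cite{NEWMA,KG,JB}. Others estimate the ratio of the densities on two consecutive windows, following RuLSIF \cite{Liu}.

The NOUGAT algorithm \cite{Bou,F} is of the latter kind. It replaces the least-squares fit of RuLSIF by one gradient step per sample. Its behavior was studied by Ferrari, Richard, Bourrier and Bouchikhi \cite{F}, who model the mean of the detection statistic and, in their Propositions 1 and 2, its variance without and with a change-point. These models rely on the Modified Independence Assumption (MIA), which treats the weight vector as independent of the statistics of the next windows. However, a window shares all its samples but one with its predecessor. The models come without error bounds, and we shall see that, for long windows, their stability condition and their variance are not those of the algorithm.

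This paper gives an analysis that does not use the MIA. After recalling the algorithm (Section~\ref{sec:alg}), we establish two main results (Section~\ref{sec:theory}).

The first is the exact stability limit. For long windows and data with distribution $P$, the $p$-th moment of the statistic is bounded below, and grows exponentially above, the step size
\begin{equation}\label{mup}
\mu_p(P)=\inf_Q\ \frac{1+e^{D(Q\|P)/p}}{\nu+\zeta_{\max}(\bH_Q)}
\end{equation}
(Proposition~\ref{p:stab}). Here $D$ is the Kullback--Leibler divergence, $\nu$ is the regularization parameter, and $\zeta_{\max}(\bH_Q)$ is the largest eigenvalue of the correlation matrix of the kernel features under $Q$. The limit given in \cite{F} is the value of this ratio at $Q=P$.

The second is an expansion of the statistic to all orders, valid up to this limit (Proposition~\ref{p:exp}). It yields mean, variance and distribution models with error bounds, both under the null hypothesis (Proposition~\ref{p:null}) and in the presence of change-points (Proposition~\ref{p:change}).

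We then compare these results with the MIA model (Section~\ref{sec:comp}) and list the questions left open (Section~\ref{sec:concl}).

\section{The NOUGAT algorithm}\label{sec:alg}

This section fixes the notation, states the assumptions, and reviews related analyses.

\subsection{Problem formulation}

Let $\{\by_i\}_{i\in\mathbb Z}$ be independent vectors of $\mathbb R^k$, with $\by_i\sim P_i$. The null hypothesis is that $P_i=P$ for all $i$. As in the analysis of \cite{F}, a kernel $\kappa$ and a dictionary $\{\by_{\omega_j}\}_{j=1}^L$ are fixed beforehand. An observation $\by$ is represented by
\[
\bx=[\kappa(\by,\by_{\omega_1}),\dots,\kappa(\by,\by_{\omega_L})]^\top .
\]
For a distribution $Q$ of $\by$ and a regularization parameter $\nu\ge0$, we write
\[
\bh_Q=\esp_Q\{\bx\},\quad \bH_Q=\esp_Q\{\bx\bx^\top\},\quad
\bSig_Q=\bH_Q-\bh_Q\bh_Q^\top,\quad \bB_Q=\bH_Q+\nu\bI .
\]

\subsection{Online density-ratio estimation}

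Let $n=N_\te$ and $N=N_\re$ be the window lengths, and let $W=n+N$. Define
\[
\bh^\te_t=\frac1n\sum_{j=0}^{n-1}\bx_{t-j},\quad
\bh^\re_t=\frac1N\sum_{j=n}^{W-1}\bx_{t-j},\quad
\bH^\re_t=\frac1N\sum_{j=n}^{W-1}\bx_{t-j}\bx_{t-j}^\top ,
\]
and $\bd_t=\bh^\te_t-\bh^\re_t=\sum_jw_j\bx_{t-j}$. Thus $w_j=1/n$ for $0\le j<n$, $w_j=-1/N$ for $n\le j<W$, and $w_j=0$ otherwise. With step size $\mu>0$, NOUGAT computes for $t\ge1$
\begin{equation}\label{rec}
\bth_t=\bA_t\bth_{t-1}+\mu\bd_t,\qquad
\bA_t=\bI-\mu(\bH^\re_t+\nu\bI),\qquad
g_t=\bth_t^\top\bh^\te_t .
\end{equation}
The function $\bth_t^\top\bx$ estimates the density ratio minus one, and $g_t$ is the detection statistic. We assume the following throughout.
\begin{itemize}
\item[A1.] The features are bounded: $\|\bx\|^2\le K$ for every $\by$.
\item[A2.] All $P_i$ lie in a convex set $\cP$, and $\bB_P\succeq\lambda\bI$ for all $P\in\cP$ and some $\lambda>0$.
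\item[A3.] The ratio $n/N$ lies in a fixed interval $[1/\tau,\tau]$, and $\bth_0$ is deterministic with $\|\bth_0\|\le R$.
\end{itemize}
Under the null hypothesis we take $\cP=\{P\}$. For a change from $P_0$ to $P_1$, abrupt or gradual, we take the set of their mixtures. The eigenvalue condition in A2 is automatic if $\nu>0$.

Our lower bounds also require $\bSig_P\succ0$. This holds for the Gaussian kernel with distinct dictionary elements whenever $P$ has a density. Indeed, for $\bu\ne\bzero$ the function $\by\mapsto\bu^\top\bx$ is then analytic and non-constant, so its level sets have measure zero.

\subsection{Related works}

Recursion \eqref{rec} is a linear stochastic approximation driven by the Markov chain of the last $W$ samples. Rigorous results for such recursions include exponential stability \cite{GL,DMNSW}, error and bias expansions \cite{AMP,DMNSW,HCX}, and Gaussian limits \cite{ZX}, the latter also in the absence of stationary moments \cite{LW}. These results concern small step sizes. They do not locate the stability limit, and the step size they allow shrinks as the memory of the data, here $W$, grows. Moreover $\sum_jw_j=0$, so under the null hypothesis the long-run covariance of $\bd_t$ vanishes and the usual Gaussian limit at scale $\sqrt\mu$ is degenerate.

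Exact expectation analysis \cite{DP} avoids independence assumptions for the LMS filter, at the price of a state vector that grows rapidly with the memory. For gradient descent with a \emph{fresh} Gaussian mini-batch at each step, the mean-square limit is known, and it tends to the classical eigenvalue limit as the batch grows \cite{GSZ}. We shall find that this fails for sliding windows. The guarantees of \cite{KG,JB} concern mean-embedding statistics, and those of \cite{CVK} concern density-ratio estimation with decreasing step sizes. None of them covers \eqref{rec}.

Several of our tools are borrowed. The perturbation expansion is that of Aguech, Moulines and Priouret \cite{AMP}. The use of H\"older's inequality over classes of independent variables follows Hoeffding and Janson \cite{Jan}. Exponential tilting is standard in large deviations \cite{DZ}, as are invariant cones for matrix products \cite{Rue}. To our knowledge, the limit \eqref{mup} and the validity of the expansion up to it are new.

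\section{Theoretical analysis}\label{sec:theory}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|X\|_q=(\esp\|X\|^q)^{1/q}$. Positive constants $c$, $C$ and $N_0$ may change from line to line. They may depend on $L,K,\nu,\cP,\tau,R$, on the moment order $p$, on the order of an expansion, and on a given upper bound $\bar\mu$ for the step size. They never depend on $t$, $n$, $N$ or the sequence $\{P_i\}$. They do not depend on $\mu\in(0,\bar\mu]$ unless $\mu$ is said to be fixed.

\subsection{Stability analysis}\label{sec:stab}

With $\bPhi_{s,t}=\bA_t\cdots\bA_{s+1}$ and $\bPhi_{t,t}=\bI$, recursion \eqref{rec} gives
\begin{equation}\label{sol}
\bth_t=\bPhi_{0,t}\bth_0+\mu\sum_{s=1}^t\bPhi_{s,t}\bd_s,\qquad \|\bd_s\|\le2\sqrt K .
\end{equation}
Informally, a stretch of $T\gg N$ samples looks as if drawn from $Q$ with probability about $e^{-TD(Q\|P)}$. During that stretch the weights may be multiplied by $\|\bI-\mu\bB_Q\|^T$. This suggests defining, for $p>0$,
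\begin{equation}\label{rho}
\rho_p(\mu,P)=\sup_Q\ \|\bI-\mu\bB_Q\|\,e^{-D(Q\|P)/p}.
\end{equation}
Let $\mu_p(P)$ be as in \eqref{mup}, let $\mu_0(P)=2/\zeta_{\max}(\bB_P)$ be the classical limit, and put $\mu_p(\cP)=\inf_{P\in\cP}\mu_p(P)$ for $p\ge0$.

Since $0\le(\bu^\top\bx)^2\le K$ for unit vectors $\bu$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\|\bH_Q-\bH_P\|\le K\sqrt{D(Q\|P)/2}.
\end{equation}
Combining this with $1+e^{D/p}\ge2+D/p\ge2\sqrt{2D/p}$, we get
\begin{equation}\label{order}
\frac2{K+\nu}\le\mu_p(P)\le\mu_0(P),\qquad
\frac1{\mu_p(P)}\le\frac1{\mu_0(P)}+\frac{K\sqrt p}4 .
\end{equation}

\subsubsection{A scalar variational problem}

Let $Z$ be a bounded function with $P(Z>0)>0$. For $a>0$, let $Q_a$ have density proportional to $e^{pZ/a}$ with respect to $P$. The continuous function $a\mapsto\esp_{Q_a}\{Z\}-a$ is positive near $0$ and negative for large $a$. Let $a$ be a root. For any $Q$,
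\[
D(Q\|P)=D(Q\|Q_a)+\frac pa\esp_Q\{Z\}-\log\esp_P\{e^{pZ/a}\}.
\]
Applying $z\le ae^{z/a-1}$ to $z=\esp_Q\{Z\}$ therefore gives
\[
\esp_Q\{Z\}\,e^{-D(Q\|P)/p}\le\frac ae\big(\esp_P\{e^{pZ/a}\}\big)^{1/p}e^{-D(Q\|Q_a)/p},
\]
with equality for $Q=Q_a$. Hence
\begin{equation}\label{dual}
\max_Q\ \esp_Q\{Z\}\,e^{-D(Q\|P)/p}=\frac ae\big(\esp_P\{e^{pZ/a}\}\big)^{1/p},
\end{equation}
and $Q_a$ is the unique maximizer.

\subsubsection{Moments of the matrix products}

Split the indices $s<r\le t$ into $N$ classes according to $r$ modulo $N$. Within a class the reference windows are disjoint, so the matrices $\bA_r$ are independent. H\"older's inequality across the classes yields
\begin{equation}\label{holder}
\|\bPhi_{s,t}\|_p\le\Big\|\prod_{r=s+1}^t\|\bA_r\|\Big\|_p\le\prod_{r=s+1}^t\|\bA_r\|_{pN}.
\end{equation}

To bound one factor, let $P\in\cP$ be the average of the $N$ distributions in the reference window of $\bA_r$. Fix a unit vector $\bu$ and a sign, and let $Z=\pm(1-\mu\nu-\mu(\bu^\top\bx)^2)$. Then $\pm\bu^\top\bA_r\bu$ is the average of $N$ independent values $Z_i$. If $P(Z>0)=0$, its positive part vanishes. Otherwise take $a$ as in \eqref{dual}. The bound $z_+\le ae^{z/a-1}$ and the arithmetic--geometric mean inequality give
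\begin{align*}
\esp\{(\pm\bu^\top\bA_r\bu)_+^{pN}\}
&\le(a/e)^{pN}\prod_i\esp\{e^{pZ_i/a}\}\\
&\le(a/e)^{pN}\big(\esp_P\{e^{pZ/a}\}\big)^N\le\rho_p(\mu,P)^{pN}.
\end{align*}
The last step uses \eqref{dual} and $\esp_Q\{Z\}\le\|\bI-\mu\bB_Q\|$.

The unit sphere has a net of radius $1/(2\sqrt N)$ with at most $(1+4\sqrt N)^L$ points \cite[Corollary 4.2.13]{Ver}. Let $\bu$ be the point of the net nearest to a dominant eigenvector of the symmetric matrix $\bA_r$, and let $\varphi$ be the angle between them. Then
\[
|\bu^\top\bA_r\bu|\ge(1-2\sin^2\varphi)\|\bA_r\|\ge\Big(1-\frac1{2N}\Big)\|\bA_r\|\ge e^{-1/N}\|\bA_r\|.
\]
Summing over the net and the two signs, we obtain, for every $N$ and $\mu$,
\begin{equation}\label{factor}
\|\bA_r\|_{pN}\le e^{\epsilon_N}\sup_{P\in\cP}\rho_p(\mu,P),\qquad
\epsilon_N=\frac{p+\log2+L\log(1+4\sqrt N)}{pN}.
\end{equation}

Now let $\mu<\mu_p(\cP)$, $P\in\cP$ and $D=D(Q\|P)$. The norm in \eqref{rho} is the larger of $\mu\zeta_{\max}(\bB_Q)-1$ and $1-\mu\zeta_{\min}(\bB_Q)$.
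\begin{itemize}
\item By \eqref{mup}, the first is at most $e^{D/p}\mu/\mu_p(\cP)$.
\item The second is at most $1$. By \eqref{pinsker} and A2, it is at most $1-\mu\lambda/2$ when $D\le\lambda^2/(2K^2)$.
\end{itemize}
Therefore
\[
\sup_{P\in\cP}\rho_p(\mu,P)\le\max\Big\{\frac{\mu}{\mu_p(\cP)},\ 1-\frac{\mu\lambda}2,\ e^{-\lambda^2/(2pK^2)}\Big\}<1 .
\]
Fix $\bar\mu<\mu_p(\cP)$. By \eqref{factor}, for $N\ge N_0\ge1/p$ we have $\|\bA_r\|_{pN}\le1-c\bar\mu$ at $\mu=\bar\mu$. The norm $\|\bA_r\|_{pN}$ is convex in $\mu$ and equals $1$ at $\mu=0$. Consequently
\begin{equation}\label{contr}
\|\esp\{\bA_r\}\|\le\|\bA_r\|_{pN}\le1-c\mu\qquad\text{for all }\mu\le\bar\mu .
\end{equation}
Together with \eqref{sol} and \eqref{holder}, this proves part (a) below. Part (b), proved in \ref{app:div}, shows that the limit cannot be improved.

\begin{proposition}\label{p:stab}
Let $p>0$.
\begin{itemize}
\item[(a)] If $\bar\mu<\mu_p(\cP)$, then for all $N\ge N_0$ and $\mu\le\bar\mu$,
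\[
\|\bPhi_{s,t}\|_p\le e^{-c\mu(t-s)}\quad(s\le t),\qquad \sup_t\esp|g_t|^p<\infty .
\]
\item[(b)] Under the null hypothesis with $\bSig_P\succ0$, fix $\mu>\mu_p(P)$. Then $\rho=\rho_p(\mu,P)>1$. For all $N\ge N_0$ and every admissible $\bth_0$, including $\bth_0=\bzero$,
\[
\log\rho-\frac CN\le\liminf_{t\to\infty}\frac{\log\esp|g_t|^p}{pt}
\le\limsup_{t\to\infty}\frac{\log\esp|g_t|^p}{pt}\le\log\rho+\epsilon_N .
\]
For $p=2$, the same bounds hold with $\var\{g_t\}$ in place of $\esp|g_t|^2$.
\end{itemize}
\end{proposition}

In particular, if $\bSig_P\succ0$ on $\cP$, then $\mu_p(\cP)$ is the exact long-window limit for streams with distributions in $\cP$.

\subsection{Expansion of the detection statistic}\label{sec:exp}

Let $\mu\le\bar\mu<\mu_p(\cP)$ and $N\ge N_0$. A bar over a random quantity denotes its expectation, and a tilde denotes its centered version. The natural scale of the weights turns out to be
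\[
\eta=\|\bth_0\|+\min(1,\mu N).
\]
Define $\bth^{(0)}_t=\bm_t$ and the corrections $\bth^{(j)}_t$ by
\begin{align}
\bm_t&=\bar\bA_t\bm_{t-1}+\mu\bar\bd_t,&&\bm_0=\bth_0,\label{m}\\
\bth^{(1)}_t&=\bar\bA_t\bth^{(1)}_{t-1}+\mu\tilde\bd_t-\mu\tilde\bH^\re_t\bm_{t-1},&&\bth^{(1)}_0=\bzero,\label{th1}\\
\bth^{(j)}_t&=\bar\bA_t\bth^{(j)}_{t-1}-\mu\tilde\bH^\re_t\bth^{(j-1)}_{t-1},&&\bth^{(j)}_0=\bzero,\quad j\ge2.\nonumber
\end{align}
The corresponding terms of the statistic are
\[
g^{(0)}_t=\bm_t^\top\bar\bh^\te_t,\qquad
g^{(j)}_t=(\bar\bh^\te_t)^\top\bth^{(j)}_t+(\tilde\bh^\te_t)^\top\bth^{(j-1)}_t .
\]
Let $\bv_{t,s}=\mu\bar\bA_{s+1}\cdots\bar\bA_t\bar\bh^\te_t$ for $1\le s\le t$, and $\bv_{t,s}=\bzero$ otherwise. Then
\begin{align}
g^{(1)}_t&=\bm_t^\top\tilde\bh^\te_t+\sum_s\bv_{t,s}^\top(\tilde\bd_s-\tilde\bH^\re_s\bm_{s-1}),\label{g1}\\
g^{(2)}_t&=(\tilde\bh^\te_t)^\top\bth^{(1)}_t-\sum_s\bv_{t,s}^\top\tilde\bH^\re_s\bth^{(1)}_{s-1}.\label{g2}
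\end{align}
We write $\sigma_t^2=\var\{g_t^{(1)}\}$.

\subsubsection{Size of the terms}

Consider $\bz_t=\bar\bA_t\bz_{t-1}+\mu\bs f_t$ with $\bz_0=\bzero$, and let $q\ge2$. By \eqref{contr},
\begin{equation}\label{filt1}
\|\bz_t\|_q\le C\sup_s\|\bs f_s\|_q .
\end{equation}
If $\bs f_t=\bs F_t-\bs F_{t-1}$, then
\[
\bz_t-\mu\bs F_t=\bar\bA_t(\bz_{t-1}-\mu\bs F_{t-1})+\mu(\bar\bA_t-\bI)\bs F_{t-1}.
\]
Since $\|\bar\bA_t-\bI\|\le\mu(K+\nu)$, this gives the second bound
\begin{equation}\label{filt2}
\|\bz_t\|_q\le C\mu\sup_s\|\bs F_s\|_q .
\end{equation}
The input $\bd_t$ has this form, with $\bs F_t=\sum_j\chi_j\bx_{t-j}$ and $\chi_j=\sum_{\ell\le j}w_\ell$. The weights $\chi_j$ lie in $[0,1]$ and vanish for $j\ge W-1$, so $\|\bar{\bs F}_t\|\le CN$. Hoeffding's inequality, applied to each entry, gives
\[
\|\tilde\bd_t\|_q+\|\tilde\bh^\te_t\|_q+\|\tilde\bH^\re_t\|_q\le C\sqrt{q/N},\qquad
\|\tilde{\bs F}_t\|_q\le C\sqrt{qN}.
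\]
Using the better of \eqref{filt1} and \eqref{filt2} for the inputs $\bar\bd_t$ and $\tilde\bd_t$, we get $\|\bm_t\|\le C\eta$ and $\|\bth^{(1)}_t\|_q\le C\eta\sqrt{q/N}$. Induction with \eqref{filt1} and the Cauchy--Schwarz inequality then shows that
\begin{equation}\label{terms}
\|\bth^{(j)}_t\|_q+\|g^{(j)}_t\|_q\le C_j\,\eta\,(q/N)^{j/2},\qquad q\ge2,
\end{equation}
where $C_j$ does not depend on $q$.

\subsubsection{Size of the remainder}

For $J\ge1$, let $\bs r_t=\bth_t-\sum_{j=0}^J\bth^{(j)}_t$. Subtracting the above recursions from \eqref{rec} gives $\bs r_t=\bA_t\bs r_{t-1}-\mu\tilde\bH^\re_t\bth^{(J)}_{t-1}$, that is,
\begin{equation}\label{rem}
\bs r_t=-\mu\sum_{s=1}^t\bPhi_{s,t}\tilde\bH^\re_s\bth^{(J)}_{s-1}.
\end{equation}
We always have $\|\bPhi_{s,t}\|\le e^{(K+\nu)\mu(t-s)}$. Interpolating between this and Proposition~\ref{p:stab}(a), we find $p'>p$ and a smaller $c$ such that $\|\bPhi_{s,t}\|_{p'}\le e^{-c\mu(t-s)}$. By H\"older's inequality and \eqref{terms}, the $s$-th term of \eqref{rem} has $p$-norm at most $C\mu e^{-c\mu(t-s)}\eta N^{-(J+1)/2}$.

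For $p\ge1$, Minkowski's inequality gives $\|\bs r_t\|_p\le C\eta N^{-(J+1)/2}$. The same bound holds for $p<1$. If $\mu\le1/(K+\nu)$, it follows from the case $p=1$, which applies by \eqref{order}. Otherwise $\mu$ is bounded away from zero, and we sum the $p$-th powers of the terms. Finally,
\[
g_t-\sum_{j=0}^Jg^{(j)}_t=\bs r_t^\top\bh^\te_t+(\tilde\bh^\te_t)^\top\bth^{(J)}_t .
\]
This proves part (a) below. Part (b) follows with $p=J=1$, since $g_t^{(1)}$ is centered. Parts (c) and (d) are proved in \ref{app:var}.

\begin{proposition}\label{p:exp}
The following bounds hold for all $N\ge N_0$, $\mu\le\bar\mu$, $t\ge1$, and all sequences $\{P_i\}$ in $\cP$.
\begin{itemize}
\item[(a)] If $\bar\mu<\mu_p(\cP)$, then for every $J\ge1$,
\[
\Big\|g_t-\sum_{j=0}^Jg_t^{(j)}\Big\|_p\le C\eta N^{-(J+1)/2}.
\]
\item[(b)] If $\bar\mu<\mu_1(\cP)$, then $|\esp\{g_t\}-g^{(0)}_t|\le C\eta/N$.
\item[(c)] If $\bar\mu<\mu_2(\cP)$, then $|\var\{g_t\}-\sigma_t^2|\le C\eta^2/N^2$.
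\item[(d)] If $\bar\mu<\mu_0(\cP)$ and $\sigma_t>0$, then
\[
\sup_z\big|\Pr\{g_t\le g_t^{(0)}+z\sigma_t\}-\Pr\{\mathcal N(0,1)\le z\}\big|\le\frac{C\eta\log N}{N\sigma_t}.
\]
\end{itemize}
\end{proposition}

By Proposition~\ref{p:stab}(b), the limits in (a) and (c) are sharp. Between $\mu_2$ and $\mu_0$, the statistic stays close in distribution to a Gaussian variable although its variance diverges.

\subsection{Stochastic behavior under the null hypothesis}

Let $\bth_0=\bzero$, so that $\bm_t=\bzero$ and $\eta=\min(1,\mu N)$. Other initializations are covered by Section~\ref{sec:change}. We drop the subscript $P$ and put $\bA=\bI-\mu\bB$. By stationarity, $g_t$ has the distribution of $\mu\sum_{s=1-t}^0(\bPhi_{s,0}\bd_s)^\top\bh_0^\te$. When $\mu<\mu_p$ and $N\ge N_0$, this sum converges in $p$-norm, and we call its limit $g_\infty$.

For $0\le j<t$, the coefficient of $\bx_{t-j}-\bh$ in $\bth^{(1)}_t$ is $\bG_j$, where
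\begin{equation}\label{G}
\bG_j=\bA\bG_{j-1}+\mu w_j\bI,\qquad\bG_{-1}=\bzero .
\end{equation}

\subsubsection{Mean analysis}

Let $\bar\mu<\mu_1$. Take expectations in \eqref{g2}, and use $\sum_s\bv_{t,s}\to\bB^{-1}\bh$. Proposition~\ref{p:exp}(a) with $J=2$ gives
\begin{align}
\esp\{g_\infty\}={}&\frac1n\sum_{j=0}^{n-1}\tr(\bG_j\bSig)
-\frac1N\sum_{j=n}^{W-1}\bh^\top\bB^{-1}\esp\{\bx\bx^\top\bG_{j-1}(\bx-\bh)\}\nonumber\\
&+O(\eta N^{-3/2}).\label{bias}
\end{align}
For fixed $\mu$, this reduces to (see \ref{app:lim})
\begin{equation}\label{bias2}
\esp\{g_\infty\}=\frac{\tr(\bB^{-1}\bSig)}n+\frac{\esp\{\bh^\top\bB^{-1}\bx\bx^\top\bB^{-1}(\bx-\bh)\}}N+O(N^{-3/2}).
\end{equation}
For $L=1$ and a positive, non-constant feature, both terms are positive. The exact unbiasedness predicted under the MIA therefore fails, although the bias is only $O(\eta/N)$.

\subsubsection{Mean squared analysis}

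Let $\gamma_\ell=\sum_jw_jw_{j+\ell}$, so that $\esp\{\bd_{t-\ell}\bd_t^\top\}=\gamma_\ell\bSig$. We have $\bA\bth^{(1)}_{t-1}=\mu\sum_{\ell=1}^{t-1}\bA^\ell\bd_{t-\ell}$. Hence the covariance $\bC_t$ of $\bth^{(1)}_t$ satisfies $\bC_0=\bzero$ and
\begin{equation}\label{C}
\bC_t=\bA\bC_{t-1}\bA+\mu^2\gamma_0\bSig+\mu^2\sum_{\ell=1}^{t-1}\gamma_\ell(\bA^\ell\bSig+\bSig\bA^\ell),
\end{equation}
and $\sigma_t^2=\bh^\top\bC_t\bh$. The last sum, which has fewer than $W$ nonzero terms, is the contribution of the overlap between windows.

Suppose that $\bSig\succ0$, $\bh\ne\bzero$ and $t\ge n$. For $j<n$ we have $\bG_j=\bB^{-1}(\bI-\bA^{j+1})/n$. By \eqref{contr}, the smallest singular value of $\bG_j$ is at least $c\eta/N$ when $n/2\le j+1\le n$. Therefore
\[
\sigma_t^2\ge\sum_{j<n}\bh^\top\bG_j\bSig\bG_j\bh\ge c\eta^2/N,
\]
while \eqref{terms} gives $\sigma_t^2\le C\eta^2/N$. With Proposition~\ref{p:exp} and the limits computed in \ref{app:lim}, we reach the following result.

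\begin{proposition}\label{p:null}
Under the null hypothesis, let $\bth_0=\bzero$, $\bSig\succ0$ and $\bh\ne\bzero$. If $\bar\mu<\mu_2(P)$, then uniformly in $\mu\le\bar\mu$ and $t\ge n$,
\[
\var\{g_t\}=\bh^\top\bC_t\bh\,\big(1+O(1/N)\big),
\]
with $\bC_t$ given by \eqref{C}. This variance is of exact order $\min(1,\mu N)^2/N$. As $N\to\infty$,
\begin{equation}\label{regimes}
\var\{g_\infty\}\sim
\begin{cases}
\big(\frac1n+\frac1N\big)\,\bh^\top\bB^{-1}\bSig\bB^{-1}\bh&\text{if }\mu N\to\infty,\\[3pt]
\frac13\mu^2(n+N)\,\bh^\top\bSig\bh&\text{if }\mu N\to0 .
\end{cases}
\end{equation}
If only $\bar\mu<\mu_0(P)$, then for $t\ge n$ the distribution function of $g_t/(\bh^\top\bC_t\bh)^{1/2}$ is uniformly within $C\log N/\sqrt N$ of the standard Gaussian one.
\end{proposition}

The last statement justifies setting a threshold from Gaussian quantiles for a prescribed false alarm probability at a given instant. In \cite{F} this was supported by a histogram.

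\subsection{Stochastic behavior in the presence of change-points}\label{sec:change}

We now allow any sequence $\{P_i\}$ in $\cP$ and any admissible $\bth_0$.

\subsubsection{Mean analysis}

Recursion \eqref{m} is the mean weight model of \cite{F}. Proposition~\ref{p:exp}(b) thus validates the mean model of that paper, with error $O(\eta/N)$, for step sizes below $\mu_1(\cP)$.

\subsubsection{Mean squared analysis}

Collect in \eqref{g1} the terms that involve $\bx_i$. Up to a constant, they equal $\bb_{t,i}^\top\bx_i-\bx_i^\top\bM_{t,i}\bx_i$, where
\[
\bb_{t,i}=\sum_{j=0}^{W-1}w_j\bv_{t,i+j}+\frac{\mathbf 1\{t-n<i\le t\}}n\,\bm_t,\qquad
\bM_{t,i}=\frac1N\sum_{j=n}^{W-1}\bv_{t,i+j}\bm_{i+j-1}^\top .
\]
Terms with $i+j\notin[1,t]$ are zero. Let $\bs\Gamma_Q=\esp_Q\{\bx\bx^\top\otimes\bx\bx^\top\}$ and $\bs\Delta_Q=\esp_Q\{\bx\bx^\top\otimes\bx\}$. Closed forms for a Gaussian kernel and Gaussian data are given in \cite{F}. The variance of $\bb^\top\bx-\bx^\top\bM\bx$ under $Q$ is
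\begin{align*}
\mathcal V_Q(\bb,\bM)={}&\bb^\top\bH_Q\bb-2\vect(\bM)^\top\bs\Delta_Q\bb+\vect(\bM)^\top\bs\Gamma_Q\vect(\bM)\\
&-\big(\bb^\top\bh_Q-\tr(\bM\bH_Q)\big)^2 .
\end{align*}
The samples are independent, so $\sigma_t^2$ is the sum of these variances.

Consider also a single abrupt change from $P_0$ to $P_1$ at an instant $t_0\in\mathbb Z$. Fewer than $N$ reference windows contain samples of both distributions, and each contributes a bounded factor to $\bPhi_{s,t}$. The factors before these windows are independent of the factors after them, and \eqref{holder} and \eqref{contr} apply to each group. Thus $\|\bPhi_{s,t}\|_p\le C^Ne^{-c\mu(t-s)}$ if $\mu$ is below both $\mu_p(P_0)$ and $\mu_p(P_1)$. Conversely, taking $t_0>t$ or $t_0\le1-W$ brings us back to Proposition~\ref{p:stab}(b). We have proved the following.

\begin{proposition}\label{p:change}
If $\bar\mu<\mu_2(\cP)$, then uniformly in $\mu\le\bar\mu$, in $t$, and in the number and location of the change-points,
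\begin{align*}
\esp\{g_t\}&=\bm_t^\top\bar\bh_t^\te+O(\eta/N),\\
\var\{g_t\}&=\sum_{i=2-W}^t\mathcal V_{P_i}(\bb_{t,i},\bM_{t,i})+O(\eta^2/N^2).
\end{align*}
For a single abrupt change with $\bSig_{P_0},\bSig_{P_1}\succ0$, fixed $\mu$ and $N\ge N_0$, the quantity $\sup_{t,t_0}\esp|g_t|^p$ is finite if $\mu<\min\{\mu_p(P_0),\mu_p(P_1)\}$. It is infinite if $\mu$ exceeds this minimum.
\end{proposition}

\section{Comparison with the MIA model}\label{sec:comp}

The comparisons in this section are analytical and concern long windows. The Monte Carlo experiments of \cite{F} are reported to agree with the MIA model. We have not attempted to reproduce them.

\subsection{Stability limit}

In our notation, Proposition 1 of \cite{F} propagates the vectorized weight covariance with the matrix
\[
\bs S=\bA\otimes\bA+\frac{\mu^2}N(\bs\Gamma-\bH\otimes\bH).
\]
For $\mu\le\bar\mu<\mu_0$ and large $N$ we have $\|\bs S\|\le1-c\mu$. The MIA therefore predicts mean-square stability up to $\mu_0$.

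Let $\bu$ be a top eigenvector of $\bH$. Tilting $P$ by $e^{\beta(\bu^\top\bx)^2}$ increases $\bu^\top\bH_Q\bu$ by $\beta\var\{(\bu^\top\bx)^2\}+O(\beta^2)$, whereas $D(Q\|P)=O(\beta^2)$. Hence $\mu_p<\mu_0$ for every $p>0$, unless $(\bu^\top\bx)^2$ is almost surely constant. This exception never occurs for the Gaussian kernel when $P$ has a density.

The gap can be large. Take $\kappa(\by,\by')=e^{-\|\by-\by'\|^2/(2\sigma^2)}$ and $\nu=0$.
\begin{itemize}
\item Let $\sigma=1/4$ and $\by\sim\mathcal N(\bzero,\bI_2/4)$, with a single dictionary element at the origin. Then $x^2=U^8$ with $U$ uniform on $[0,1]$, so $\mu_0=18$. Giving $U$ the density $16u^{15}$ yields $H_Q=2/3$ and $D=\log16-15/16$. Hence $\mu_2<5.26$.
\item Let $P$ have a bounded density that is continuous and positive at $\by_{\omega_1}$, and let $\sigma\to0$. Then $\tr\bH=O(\sigma^k)$, so $\mu_0\ge c\sigma^{-k}$. Let $\mathcal B$ be the ball of radius $\sigma$ around $\by_{\omega_1}$, and let $\Lambda=-\log P(\mathcal B)\sim k\log(1/\sigma)$. The distribution $Q=(1-p/\Lambda)P+(p/\Lambda)P(\cdot\,|\,\mathcal B)$ has $D\le p$ by convexity, and $\zeta_{\max}(\bH_Q)\ge p/(e\Lambda)$. Hence $\mu_p\le e(1+e)\Lambda/p$. The true limit grows at most logarithmically in $1/\sigma$, whereas the predicted one grows polynomially.
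\end{itemize}

\subsection{Variance}

The MIA recursion is driven by $\mu^2\gamma_0\bSig$ alone, without the last sum in \eqref{C}. Its steady-state covariance is therefore $O(\mu/N)$. In addition, \cite{F} evaluates the variance of $g_t$ as $\tr(\bH\bC)/n$, where $\bC$ is that covariance. This treats the $n$ terms $\bth_t^\top\bx_{t-j}$ as uncorrelated, although they share $\bth_t$. The predicted variance is thus $O(\mu/N^2)$.

Under the assumptions of Proposition~\ref{p:null}, the true steady-state variance exceeds this prediction by a factor of at least $c\min(N/\mu,\ \mu N^3)$. By \eqref{regimes}, it is also quadratic rather than linear in $\mu$ for small step sizes.

\subsection{Transient at a change-point}\label{sec:trans}

The error bounds of Proposition~\ref{p:change} can fail if we only require stability under $P_0$ and under $P_1$. Take $L=1$, $\nu=0$, $\mu=1$, $n=N$, $x>0$, and a large constant $M$. Under $P_0$, let $x^2=2-1/M$. Under $P_1$, let $x^2=1+M$ with probability $e^{-4M/5}$, and $x^2=1$ otherwise.

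Clearly $\mu_2(P_0)>1$. If $Q\ll P_1$ gives mass $z/M$ to the large value, then $H_Q=1+z$ and $D(Q\|P_1)\ge4z/5-\mathrm{ent}(z/M)$, where $\mathrm{ent}$ is the binary entropy. As $M\to\infty$, the supremum over $z$ of $ze^{-2z/5+\mathrm{ent}(z/M)/2}$ tends to $5/(2e)<1$. So $\mu_2(P_1)>1$ for large $M$.

Let the change occur at $t_0=1-n$. With probability at least $e^{-2N-4M/5}$, the first $m=\lceil5N/(2M)\rceil$ samples from $P_1$ all take the large value. On this event $|A_t|\ge1-1/M$ for $1\le t<m$, and $|A_t|\ge5/2+(1-t/N)(1-1/M)$ for $m\le t\le N$. Therefore
\[
\liminf_{M\to\infty}\ \liminf_{N\to\infty}\ \frac{\log\esp\{\Phi_{0,N}^2\}}{2N}\ge\int_{5/2}^{7/2}\log z\,dz-1>0.09 .
\]
The values of $g_N$ for $\theta_0=1$ and $\theta_0=0$ differ by $\Phi_{0,N}h_N^\te$, and $h_N^\te\ge1$. For at least one of these initializations, $\esp\{g_N^2\}$ is thus exponentially large in $N$. A change between two stable regimes can cause a large transient, which is why A2 includes the mixtures.

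\section{Conclusion}\label{sec:concl}

We analyzed NOUGAT without the independence assumption. For long windows, the stability of each moment of the statistic is decided by \eqref{mup}. Below that limit the statistic has an expansion to all orders. The expansion confirms the mean model of \cite{F} to first order, corrects its variance model, and justifies a Gaussian approximation.

Several questions remain open. Our results assume independent observations and a fixed dictionary, and we did not optimize $N_0$. The error bounds have a sharp range of validity under the null hypothesis and over a convex class of distributions. For one prescribed abrupt change, we only know that this range ends between $\mu_p(\cP)$ and $\min\{\mu_p(P_0),\mu_p(P_1)\}$, and Section~\ref{sec:trans} shows that it can end before the latter. Finally, the Gaussian approximation concerns one instant at a time, and run lengths would require a further analysis.

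\appendix

\section{Divergence above the stability limit}\label{app:div}

We prove Proposition~\ref{p:stab}(b). Constants may depend on the fixed $\mu>\mu_p(P)$. By \eqref{mup}, some $Q$ satisfies $(\mu\zeta_{\max}(\bB_Q)-1)e^{-D(Q\|P)/p}>1$, so $\rho>1$. The upper bound then follows from \eqref{sol}, \eqref{holder} and \eqref{factor}. The lower bound takes five steps.

\paragraph{Step 1: the critical distribution}
For a unit vector $\bu$, let $Z_{\bu}=\mu\nu+\mu(\bu^\top\bx)^2-1$. Since $1-\mu\zeta_{\min}(\bB_Q)\le1<\rho$,
\[
\rho=\sup_{\bu,Q}\ \esp_Q\{Z_{\bu}\}\,e^{-D(Q\|P)/p}.
\]
By \eqref{dual}, whenever the supremum over $Q$ exceeds $1$, it is attained by a density proportional to $e^{\beta(\bu^\top\bx)^2}$ with $0\le\beta\le p\mu$. The objective is continuous on the compact set of these pairs $(\bu,\beta)$. Hence a maximizer $(\bu,Q)$ exists.

Put $a=\esp_Q\{Z_{\bu}\}>1$, $D=D(Q\|P)$ and $\xi=(\bu^\top\bx)^2-\bu^\top\bH_Q\bu$. Uniqueness in \eqref{dual} gives
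\begin{equation}\label{lr}
\rho=ae^{-D/p},\qquad\log\frac{dQ}{dP}=D+\frac{p\mu}a\,\xi .
\end{equation}
By optimality, $\bu$ is a top eigenvector of $\bH_Q$.

The top eigenvalue is simple. Otherwise, take a unit top eigenvector $\bv\perp\bu$. The pairs $(\bv,Q)$ and $((\bu+\bv)/\sqrt2,Q)$ are also maximizers, so \eqref{lr} applies to them. It follows that
\[
(\bu^\top\bx)^2=(\bv^\top\bx)^2=\tfrac12(\bu^\top\bx+\bv^\top\bx)^2\quad\text{almost surely}.
\]
This forces $\bu^\top\bx=0$, which contradicts $\bSig_P\succ0$.

Thus $\bA_Q=\bI-\mu\bB_Q$ satisfies $\bA_Q\bu=-a\bu$, and its other eigenvalues lie in $[-b,b]$ for some $b\in[1,a)$. Since $Q$ is equivalent to $P$, the matrix $\bB_Q$ is invertible and $\bu^\top\bx$ is not $Q$-almost surely constant. Choose sets $S_1,S_2$ of feature values, each with $Q$-probability at least $q_0>0$, such that $|\bu^\top(\bx-\bx')|\ge\delta_0>0$ for all $\bx\in S_1$ and $\bx'\in S_2$.

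\paragraph{Step 2: a cone estimate}
Let $\mathsf Q$ be the probability under which the samples are i.i.d.\ with distribution $Q$. For $\ell\ge0$, block $\ell$ consists of the indices $(\ell-1)W<i\le\ell W$. Call it \emph{good} if all the initial partial sums of $\bx_i\bx_i^\top-\bH_Q$ over the block have Frobenius norm at most $K\sqrt{2W/q_0}$. The blocks are independent. By Kolmogorov's maximal inequality, each is good with $\mathsf Q$-probability at least $1-q_0/2\ge1/2$.

A sum over a reference window is a signed combination of at most three such partial sums. When the blocks that meet the window are good, we therefore have
\[
\|\bA_t-\bA_Q\|\le\varepsilon:=3\mu K\sqrt{2W/q_0}\,/N=O(N^{-1/2}).
\]
We assume this in Steps 2 and 3, and take $N$ so large that $\varepsilon\le(a-b)/8$. Define
\begin{gather*}
\bPi=\bI-\bu\bu^\top,\qquad \alpha=\frac{2\varepsilon}{a-b},\qquad
V(\bth)=|\bu^\top\bth|-\alpha\|\bPi\bth\|,\\
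a_t=-\bu^\top\bA_t\bu-\alpha\varepsilon,\qquad a_*=\frac{a+b}2>1 .
\end{gather*}
Then $|a_t-a|\le2\varepsilon$, so $a_t\ge a_*+\varepsilon$. For every $\bth$,
\begin{align}
|\bu^\top\bA_t\bth|&\ge(a_t+\alpha\varepsilon)|\bu^\top\bth|-\varepsilon\|\bPi\bth\|,\nonumber\\
\|\bPi\bA_t\bth\|&\le\varepsilon|\bu^\top\bth|+(b+\varepsilon)\|\bPi\bth\|.\label{trans}
\end{align}
Since $\varepsilon+\alpha(b+\varepsilon)=\alpha(a_*+\varepsilon)\le\alpha a_t$, these inequalities give
\[
V(\bA_t\bth+\bs f)\ge a_tV(\bth)-2\|\bs f\|.
\]
Divide by the product of the $a_r$ and sum a geometric series. For any sequence $\bz_t=\bA_t\bz_{t-1}+\bs f_t$ with $\|\bs f_t\|\le F$, and any $t\ge s$, we obtain
\begin{equation}\label{cone}
V(\bz_s)\ge\frac{4F}{a_*-1}\quad\Longrightarrow\quad
\|\bz_t\|\ge V(\bz_t)\ge\frac{V(\bz_s)}2\prod_{r=s+1}^ta_r .
\end{equation}

\paragraph{Step 3: entering the cone}
For $\bth_t$ we may take $F=2\mu\sqrt K$. Let $V_0=4F/(a_*-1)$, and let $\mathcal E$ be the event that $V(\bth_s)\ge V_0$ for some $0\le s\le n$.

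Fix a good block $0$, which determines $\bA_1,\dots,\bA_n$, and fix arbitrary $\bx_2,\dots,\bx_n$. If $\mathcal E$ fails, then $|\bu^\top\bth_t|\le V_0+\alpha\|\bPi\bth_t\|$ for $0\le t\le n$. Inequality \eqref{trans} then gives $\|\bPi\bth_t\|\le(b+2\varepsilon)\|\bPi\bth_{t-1}\|+C$, whence
\begin{equation}\label{slow}
\|\bth_n\|\le Cn(b+2\varepsilon)^n .
\end{equation}

Suppose that $\mathcal E$ fails both for $\bx_1=\bx\in S_1$ and for $\bx_1=\bx'\in S_2$. Up to time $n$, the sample $\bx_1$ lies in the test window only. The difference $\bs\delta_t$ of the two trajectories thus satisfies $\bs\delta_0=\bzero$ and $\bs\delta_t=\bA_t\bs\delta_{t-1}+\mu(\bx-\bx')/n$. With $\bz=\bB_Q^{-1}(\bx-\bx')/n$, this reads
\[
\bs\delta_t-\bz=\bA_t(\bs\delta_{t-1}-\bz)+(\bA_t-\bA_Q)\bz .
\]
Here $|\bu^\top\bz|\ge\mu\delta_0/((1+a)n)$ and $\|\bz\|\le C/n$. For large $N$, we therefore have $V(-\bz)\ge c/n\ge4\varepsilon\|\bz\|/(a_*-1)$. By \eqref{cone}, $\|\bs\delta_n-\bz\|\ge ca_*^n/n$. This contradicts \eqref{slow} for large $n$, because $b+2\varepsilon\le b+(a-b)/4<a_*$.

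Hence $\mathcal E$ occurs for all $\bx_1\in S_1$ or for all $\bx_1\in S_2$. Given a good block $0$, it has $\mathsf Q$-probability at least $q_0$.

\paragraph{Step 4: change of measure}
For $t\ge n$, let $\ell=\lceil t/W\rceil$, and let $\mathcal G_t$ be the event that $\mathcal E$ occurs and that blocks $0,\dots,\ell$ are good. The event $\mathcal E$ depends on blocks $0$ and $1$ only. Therefore
\[
\mathsf Q(\mathcal G_t)\ge\tfrac12\,(q_0-q_0/2)\,2^{-(\ell-1)}\ge\tfrac14q_0\,2^{-t/W}.
\]
On $\mathcal G_t$, \eqref{cone} gives $\|\bth_t\|\ge\frac12V_0\prod_{r=n+1}^ta_r$. Moreover $a_r=a+\frac\mu N\sum_{j=n}^{W-1}\xi_{r-j}-\alpha\varepsilon$ and $\varepsilon^2=O(1/N)$, so
\[
\log a_r\ge\log a+\frac\mu{aN}\sum_{j=n}^{W-1}\xi_{r-j}-\frac CN .
\]
Sum this over $n<r\le t$. Each $\xi_i$ with $1\le i\le t-W+1$ is counted exactly $N$ times. Only $O(N)$ other indices lie in blocks $0,\dots,\ell$, and $|\xi_i|\le K$. On $\mathcal G_t$ we thus have
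\[
p\log\|\bth_t\|\ge pt\log a+\frac{p\mu}a\sum_{i=1-W}^{\ell W}\xi_i-\frac{Ct}N-CN .
\]
By \eqref{lr}, the density of the true distribution of these blocks with respect to $\mathsf Q$ is
\[
\exp\Big(-(\ell+1)WD-\frac{p\mu}a\sum_{i=1-W}^{\ell W}\xi_i\Big).
\]
The two sums cancel, and we get
\begin{equation}\label{low}
\esp\|\bth_t\|^p\ge\mathsf Q(\mathcal G_t)\,e^{t(p\log a-D-C/N)-CN}\ge e^{pt(\log\rho-C/N)-CN}.
\end{equation}

\paragraph{Step 5: from the weights to the statistic}
Write $\bth_t=\bs\phi+\mu\bx_t/n$ and $\bh_t^\te=\bs\psi+\bx_t/n$, where $\bs\phi$ and $\bs\psi$ depend only on the samples before $t$. Then $g_t$ differs from $\bs\phi^\top\bs\psi+\bs\phi^\top\bx_t/n$ by a bounded quantity. Since $\bSig_P\succ0$ and $\bx$ is bounded, compactness gives $\esp|\bv^\top\bx-z|^p\ge c$ for all unit vectors $\bv$ and all $z\in\mathbb R$. Conditioning on the past, we obtain
\[
\esp|g_t-z|^p\ge c\,n^{-p}\,\esp\|\bth_t\|^p-C\qquad\text{for all }z\in\mathbb R .
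\]
For large $N$ the exponent in \eqref{low} is positive. Taking $z=0$, and $z=\esp\{g_t\}$ for the variance, completes the proof.

\section{Variance and Gaussian approximation}\label{app:var}

We prove parts (c) and (d) of Proposition~\ref{p:exp}. By \eqref{th1}, $\bth^{(1)}_t$ is a sum of independent centered terms, one per sample. A given sample enters the input of \eqref{th1} at no more than $W$ instants $s$. By \eqref{contr}, each of them contributes at most $C\mu e^{-c\mu(t-s)}/N$ in norm. The term of each sample is therefore bounded by $C\min(1,\mu N)/N\le C\eta/N$. Since $\|\bm_t\|\le C\eta$, the same description and bound hold for $g_t^{(1)}$.

\paragraph{Variance}
The expectation of a product of three sums of independent centered terms involves only the products in which the same sample appears three times. The sums $\tilde\bh_t^\te$ and $\tilde\bH_s^\re$ have at most $W$ terms, each bounded by $C/N$. Moreover $\sum_s\|\bv_{t,s}\|\le C$. It follows from \eqref{g2} that
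\[
|\cov\{g_t^{(1)},g_t^{(2)}\}|\le CW\,\frac\eta N\,\frac1N\,\frac\eta N\le C\frac{\eta^2}{N^2}.
\]
By part (a), $g_t=g_t^{(0)}+g_t^{(1)}+g_t^{(2)}+R_t$ with $\|R_t\|_2\le C\eta N^{-3/2}$. Hence
\[
\var\{g_t\}-\sigma_t^2=2\cov\{g_t^{(1)},g_t^{(2)}\}+2\cov\{g_t^{(1)},R_t\}+\var\{g_t^{(2)}+R_t\}.
\]
By \eqref{terms}, the last two terms are also $O(\eta^2/N^2)$. This proves (c).

\paragraph{Gaussian approximation}
By \eqref{order}, we can choose $p>0$ with $\bar\mu<\mu_p(\cP)$. Choose $J$ with $(J-1)p\ge2$. By part (a) and Markov's inequality, the remainder of order $J$ exceeds $\eta/N$ in absolute value with probability at most $C/N$. For $2\le j\le J$, apply \eqref{terms} with $q=\log N$ and Markov's inequality. This gives $|g_t^{(j)}|\le C\eta\log N/N$ outside an event of probability $1/N$. Thus
\[
\Pr\big\{|g_t-g_t^{(0)}-g_t^{(1)}|>C\eta\log N/N\big\}\le C/N .
\]
Esseen's inequality \cite[Chapter V]{Pet} states that a normalized sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within Kolmogorov distance $C\sum_i\esp|X_i|^3/\sigma^3$ of the standard Gaussian distribution. For $g_t^{(1)}$, this bound is at most $C\eta/(N\sigma_t)$.

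The Gaussian density is bounded, so the distance in (d) is at most $C\eta\log N/(N\sigma_t)+C/N$. The last term can be absorbed into the first because $\sigma_t\le C\eta/\sqrt N$. This proves (d).

\section{Computation of the limiting bias and variance}\label{app:lim}

Recursion \eqref{G} can be rewritten in two ways:
\begin{align*}
\bG_j-w_j\bB^{-1}&=\bA(\bG_{j-1}-w_{j-1}\bB^{-1})-(w_j-w_{j-1})\bA\bB^{-1},\\
\bG_j-\mu\chi_j\bI&=\bA(\bG_{j-1}-\mu\chi_{j-1}\bI)-\mu^2\chi_{j-1}\bB .
\end{align*}
We have $\|\bA\|\le1-c\mu$, $\sum_j|w_j-w_{j-1}|\le C/N$ and $\sum_j\chi_j\le CN$. Young's convolution inequality gives
\begin{gather*}
\sum_j\|\bG_j-w_j\bB^{-1}\|\le\frac C{\mu N},\qquad
\sum_j\|\bG_j-w_j\bB^{-1}\|^2\le\frac C{\mu N^2},\\
\sum_j\|\bG_j-\mu\chi_j\bI\|^2\le C\mu^3N^2 .
\end{gather*}
For fixed $\mu$, the first bound shows that $\sum_{j=0}^{n-1}\bG_j=\bB^{-1}+O(1/N)$ and $\sum_{j=n}^{W-1}\bG_{j-1}=-\bB^{-1}+O(1/N)$. Substituting in \eqref{bias} yields \eqref{bias2}.

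For the variance, $\sigma_t^2\to\sum_j\|\bSig^{1/2}\bG_j\bh\|^2$ as $t\to\infty$, and
\[
\sum_jw_j^2=\frac1n+\frac1N,\qquad\sum_j\chi_j^2=\frac{n+N}3+\frac1{6n}+\frac1{6N}.
\]
By the triangle inequality in $\ell^2$, replacing $\bG_j$ by $w_j\bB^{-1}$ changes the limiting standard deviation by a relative amount $O((\mu N)^{-1/2})$. Replacing it by $\mu\chi_j\bI$ changes it by a relative amount $O((\mu N)^{1/2})$. This proves \eqref{regimes}.

\end{document}
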